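\documentclass[11pt]{article}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem,cite}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newcommand{\bbR}{\mathbb{R}}
\newcommand{\calC}{\mathcal{C}}
\newcommand{\calF}{\mathcal{F}}
\newcommand{\calK}{\mathcal{K}}
\newcommand{\calP}{\mathcal{P}}
\newcommand{\calS}{\mathcal{S}}
\newcommand{\calU}{\mathcal{U}}
\newcommand{\calV}{\mathcal{V}}
\newcommand{\dom}{\mathsf{dom}\,}
\newcommand{\conv}{\mathsf{conv}\,}
\newcommand{\wg}{\mathsf{wgap}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator*{\argmin}{arg\,min}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}

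\title{On the Uniform Finiteness of Phases in the Frank-Wolfe Flow for Tame Objectives over Polytopes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the generalized Frank-Wolfe method in continuous time. The smooth term is $C^1$, possibly nonconvex, and definable in an o-minimal structure (for example, a polynomial). The nonsmooth term is convex and polyhedral, with bounded domain. We prove that every trajectory splits into boundedly many phases, where a phase is a time interval whose oracle answers all remain optimal throughout the interval. The bound is uniform over initial points, tie-breaking rules and definable families of problems. It follows, without any growth condition, that the Wolfe gap itself is $O(1/t)$, with a constant depending on the trajectory. We also show that a trajectory that is determined by its initial point is a definable curve. The bound on the number of phases holds for steepest descent of a definable $C^1$ function with respect to any polytope. It thus covers the sign gradient flow and the greedy coordinate flow of such functions, as well as continuous-time fictitious play in all finite weighted potential games.
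\end{abstract}

\section{Introduction}\label{sec:intro}

This paper concerns the composite problem
\begin{equation}\label{eq:P}
{\min}_{x\in\bbR^n}\; f(x)+\Psi(x) \tag{P}
\end{equation}
under the following two assumptions.
\begin{enumerate}[label=(A\arabic*)]
\item\label{A1} $\Psi$ is a proper polyhedral convex function with bounded domain. The main example is the indicator function $\iota_\calC$ of a polytope $\calC$.
\item\label{A2} $f$ is $C^1$ on an open set $\calU\supseteq\dom\Psi$, and it is {\em tame}, that is, definable in an o-minimal structure (see Section~\ref{sec:prelim}). It need not be convex.
\end{enumerate}
For $x\in\dom\Psi$, the answers of the linear minimization oracle and the {\em Wolfe gap} are
\[
\calS(x):={\argmin}_{s}\,\{\ip{\nabla f(x)}{s}+\Psi(s)\},\qquad
\wg(x):={\max}_{s}\,\{\ip{\nabla f(x)}{x-s}+\Psi(x)-\Psi(s)\}.
\]
The generalized Frank-Wolfe (FW) method~\cite{FW,Bach} is the iteration
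\begin{equation}\label{eq:FW}
x_{k+1}=(1-\theta_k)x_k+\theta_ks_k,\qquad s_k\in\calS(x_k),\quad\theta_k\in[0,1],
\end{equation}
and it is stopped when $G_k:=\wg(x_k)$ is small. Its small-step limit, on the clock for which $\theta_k=1/(k+1)$ corresponds to $t=k$, is the {\em FW flow}
\begin{equation}\label{eq:flow}
t\,\dot x(t)=s(t)-x(t),\qquad s(t)\in\calS(x(t))\quad\mbox{for almost every }t\ge1.
\end{equation}
A {\em trajectory} is a locally absolutely continuous solution $x:[1,\infty)\to\dom\Psi$ of~\eqref{eq:flow}. Trajectories exist from every initial point~\cite{AC}, but need not be unique. We write $G(t):=\wg(x(t))$.

The Wolfe gap is the quantity that the user observes, and it is harder to control than the objective value because it is not monotone. For convex $f$, Pe\~na~\cite{Pena} obtained rates for the sub-optimality under a weak growth condition. Zhao~\cite{Zhao} showed that, in part of the parameter range, the best gap $\min_{i\le k}G_i$ has the same rate, and that the underlying recursion need not force any decrease of the gap in the rest of the range. For nonconvex $f$ with Lipschitz gradient, Lacoste-Julien~\cite{LJ} proved that the best gap is $O(1/\sqrt{k})$. These bounds on the best gap come from summing a descent inequality, which does not reveal how often the gap goes back up. Behind this lies a more basic question: how many times can the method return to a vertex that it has abandoned? In discrete time the iterates can zigzag forever~\cite{CC}. The flow replaces zigzagging by sliding, and so it is the natural setting for the question.

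Much of what is known about~\eqref{eq:flow} concerns $\Psi=\iota_\calC$. If $f$ is convex, a Lyapunov argument gives $G(t)\le G(1)/t$. This extends to monotone operators, and if the solution is unique, the oracle eventually answers within the face exposed at the solution (see~\cite{Hough,Harks} and the references therein). Multilinear $f$ over a product of simplices gives continuous-time fictitious play in a potential game. Harris~\cite{Harris} proved that it approaches the set of equilibria, and conjectured the rate $1/t$ for each individual play. Swenson, Murray and Kar~\cite{SK,SMK} proved this rate for almost every exact potential game and almost every initial point. In nondegenerate two-player games, the switches of play are controlled by the improvement principle of Monderer and Sela~\cite{MSela} (see also~\cite{Berger}). Outside of games, accumulation of switches is excluded for conewise linear systems with a continuous vector field~\cite{CPS}. Our vector field is discontinuous, and tameness alone does not help in that case: Fuller's semialgebraic feedback~\cite{Fuller} switches infinitely often in finite time.

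Let us summarize the results. Call an interval $J$ of positive length a {\em phase} of a trajectory if
\begin{equation}\label{eq:phase}
s(t)\in{\textstyle\bigcap_{t'\in J}}\,\calS(x(t'))\quad\mbox{for almost every }t\in J.
\end{equation}
Thus everything used during a phase is optimal during the whole phase. Under~\ref{A1} and~\ref{A2}, we prove the following (Theorem~\ref{thm:FW}).
\begin{enumerate}[label=(\roman*)]
\item Every trajectory consists of at most $N$ phases, where $N$ depends neither on the initial point nor on the tie-breaking. For a polynomial over a polytope, $N$ depends only on the dimension, the degree and the number of vertices.
\item $G(t)=O(1/t)$, with a constant that depends on the trajectory.
\item A trajectory that is determined by its initial point is a definable curve. For polynomial $f$, it is semialgebraic of bounded degree.
\item If $\Psi=\iota_\calC$, then $G$ is definable along every trajectory and has at most $N$ monotone pieces. If $f$ is moreover semialgebraic, then $G(t)$ has exactly the order of $f(x(t))-\lim_{t'\to\infty}f(x(t'))$.
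\end{enumerate}
No genericity or strict complementarity is assumed. The results come from a theorem on steepest descent with respect to an arbitrary polytope (Theorem~\ref{thm:main}). They may be compared with the Euclidean theory. There, bounded gradient trajectories of tame functions have finite length~\cite{Kurdyka} and, in the analytic case, a limiting secant direction~\cite{KMP}, but they can be transcendental even for quadratics.

Our bound $N$ comes from cell decompositions and Ramsey's theorem, and is very large. For the iteration~\eqref{eq:FW} we prove only one consequence, namely that the gap over a polytope has boundedly many significant peaks when the steps are small (Theorem~\ref{thm:discrete}). We claim no new rate in discrete time.

\section{Preliminaries}\label{sec:prelim}

The function $\wg$ is continuous and nonnegative on $\dom\Psi$, and its zeros are the stationary points of~\eqref{eq:P}. When $f$ is convex, it is a Fenchel duality gap~\cite{Pena,Zhao}. Define the affine-invariant constant
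\[
W:=\max\{\ip{\nabla f(x)}{y-s}+\Psi(y)-\Psi(s):\ x,y,s\in\dom\Psi\}.
\]
Phases control the gap in the following way.

\begin{lemma}\label{lem:gap}
If $[T,T')$ is a phase of a trajectory, then $G(t)\le WT/t$ for all $t\in[T,T')$.
\end{lemma}

\begin{proof}
Fix $t$, and let $\ell(y):=\ip{\nabla f(x(t))}{y}+\Psi(y)-c$, with $c$ chosen so that $\min\ell=0$. By~\eqref{eq:flow}, $tx(t)=Tx(T)+\int_T^ts(\tau)\,{\rm d}\tau$. By~\eqref{eq:phase}, $\ell(s(\tau))=0$ for almost every $\tau\in[T,t]$. Jensen's inequality gives $tG(t)=t\ell(x(t))\le T\ell(x(T))\le TW$.
\end{proof}

We next recall what we need from tame geometry~\cite{vdD,vdDM}. An {\em o-minimal structure} is a class of subsets of the spaces $\bbR^m$, called {\em definable}, with the following properties. It contains the semialgebraic sets, it is closed under Boolean operations, products and projections, and its members in $\bbR$ are finite unions of points and intervals. A map is definable if its graph is. The semialgebraic sets form such a structure, and there is a larger one that also contains the exponential function and the restrictions of analytic functions to compact boxes. We fix one structure throughout. A {\em definable family} is the family of fibers $\{x:(a,x)\in A\}$ of a definable set $A$.

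Since uniformity is central here, we adopt a convention. The data of each statement range over fixed definable families, such as all polynomials of a given degree on $\bbR^n$ and all polytopes in $\bbR^n$ with a given number of vertices. A single problem is also a family. A count is {\em bounded} if it is at most a constant that depends only on these families. A set or a map has {\em bounded complexity} if it belongs to a definable family that depends only on them. An object described from objects of bounded complexity by a fixed first-order formula has bounded complexity, {\em whatever real parameters the formula contains}. We use the following standard facts.

\begin{enumerate}[label=(T\arabic*)]
\item\label{T1} (Cell decomposition.) Given boundedly many sets of bounded complexity in $\bbR^m$, there is a cylindrical partition of $\bbR^m$ into boundedly many $C^1$ cells of bounded complexity, such that each given set is a union of cells. A cell of dimension $d$ is connected and locally closed, and is definably $C^1$-diffeomorphic to an open cell in $\bbR^d$. An open cell meets each line parallel to the last axis in an interval, possibly empty. In particular, a finite set of bounded complexity has bounded cardinality.
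\item\label{T2} (Monotonicity.) A continuous univariate function of bounded complexity has boundedly many pieces, on each of which it is constant or strictly monotone.
\item\label{T3} (Dimension.) The boundary of a definable subset of $\bbR^d$ has dimension less than $d$. Taking the closure preserves dimension. The points at which a definable set has local dimension at most one form a definable set of dimension at most one.
\item\label{T4} (Curve selection.) If $A$ is definable and $w$ lies in the closure of $A\setminus\{w\}$, then there is a continuous definable curve $\xi$ on $[0,1]$ with $\xi(0)=w$ and $\xi((0,1])\subseteq A\setminus\{w\}$.
\end{enumerate}

\begin{lemma}\label{lem:simple}
The following statements hold.
\begin{enumerate}[label=(\roman*)]
\item Let $F$ be $C^1$ near a definable subset $Z$ of an affine subspace. If $\nabla F$ is orthogonal to this subspace at each point of $Z$, then $F(Z)$ is finite.
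\item Let $\phi$ be a continuous map on an interval. If its graph lies in a set $Z$ of bounded complexity and dimension at most one, then $\phi$ has bounded complexity.
\end{enumerate}
\end{lemma}

\begin{proof}
In (i), $F$ is constant on each cell of $Z$. In (ii), apply~\ref{T1} with the argument of $\phi$ as the first coordinate. Over each of the resulting open intervals, $Z$ is a union of boundedly many disjoint continuous graphs. By connectedness, $\phi$ follows one of them.
\end{proof}

Finally, for an open set $A$ and $\delta>0$, let $A_\delta$ be the set of points $x$ with $\|x\|\le1/\delta$ whose open $\delta$-ball lies in $A$. It is a compact subset of $A$, it has bounded complexity if $A$ does, and it contains any given compact subset of $A$ once $\delta$ is small. Inequalities between vectors, strict or not, are meant in every coordinate.

\section{Analysis of the Phases and of the Wolfe Gap}\label{sec:main}

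We begin by stating the main theorem for a class of flows that contains~\eqref{eq:flow}. We then prove two lemmas and deduce the theorem from them. The last two subsections return to the Wolfe gap, first along the flow and then along the iteration~\eqref{eq:FW}.

\subsection{Polyhedral Steepest Descent}

Let $F$ be a definable $C^1$ function on an open set $\Omega\subseteq\bbR^l$, and let $\calK\subseteq\bbR^l$ be a nonempty polytope. Consider the differential inclusion
\begin{equation}\label{eq:SD}
\dot y(t)\in\calV(y(t)),\qquad\mbox{where}\quad\calV(y):={\argmin}_{v\in\calK}\,\ip{\nabla F(y)}{v}. \tag{SD}
\end{equation}
A solution is a locally absolutely continuous curve $y:[t_0,t_*)\to\Omega$, with $t_*\le\infty$, that satisfies~\eqref{eq:SD} almost everywhere.

\begin{definition}
An interval $J$ of positive length is a {\em phase} of a solution $y$ if $\dot y(t)$ belongs to $\calF:=\bigcap_{t'\in J}\calV(y(t'))$ for almost every $t\in J$. We call $\calF$ the {\em face} of the phase. The solution is {\em determined} if every solution with the same initial time and point agrees with it on their common domain.
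\end{definition}

Since $\calV$ has a closed graph, a phase remains a phase when an endpoint in $[t_0,t_*)$ is added to it.

\begin{theorem}\label{thm:main}
Let the $C^1$ function $F$ and the polytope $\calK$ range over definable families. Every solution $y$ of~\eqref{eq:SD} has the following properties.
\begin{enumerate}[label=(\roman*)]
\item The interval $[t_0,t_*)$ can be partitioned into boundedly many phases.
\item The function $t\mapsto F(y(t))$ is definable, of bounded complexity.
\item If $y$ is determined, then $y$ is definable, of bounded complexity.
\end{enumerate}
\end{theorem}

\begin{remark}
The solution may be unbounded, and $\nabla F$ need not be locally Lipschitz. Some hypothesis is needed in (iii), because for $F\equiv0$ every Lipschitz curve with velocities in $\calK$ is a solution.
\end{remark}

\subsection{Two Key Lemmas}

Given $C^1$ functions $g_1,\ldots,g_p$, call a sequence of points {\em ascending} if each $g_i$ increases strictly along it. Call a $C^1$ curve $\gamma$, defined near $0$, an {\em ascending arc} if $(g_i\circ\gamma)'(0)>0$ for all $i$. The first lemma turns long ascending sequences into ascending arcs.

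\begin{lemma}\label{lem:chain}
Let $A\subseteq\bbR^m$ have bounded complexity, let $p\ge1$ be bounded, and let $g_1,\ldots,g_p$ be $C^1$ on an open set containing $A$. Suppose that
\begin{enumerate}[label=(\alph*)]
\item on $A$, each $\nabla g_i$ is a pointwise positive multiple of a vector field of bounded complexity;
\item with at most one exception, the restrictions $g_i|_A$ have bounded complexity.
\end{enumerate}
If $A$ contains no ascending arc, then the ascending sequences in $A$ have bounded length.
\end{lemma}

\begin{remark}
The exceptional function need not be definable, and the bound depends on it only through the vector field in (a). We will take it to be a first integral of a definable differential equation. Treating such functions through the direction of their gradient is in the spirit of Khovanskii's theory~\cite{Khov}, although we use none of its results.
\end{remark}

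\begin{proof}[Proof of Lemma~\ref{lem:chain}]
We use induction on $d:=\dim A$. The points of an ascending sequence are distinct, so the case $d=0$ follows from~\ref{T1}. Let $d\ge1$. Whenever $A$ is split into boundedly many pieces of bounded complexity, it suffices to treat each piece, and the pieces of dimension less than $d$ are covered by induction. We make such splittings repeatedly. First, by~\ref{T1} and the chain rule, we may assume that $A$ is an open connected subset of $\bbR^d$.

{\em Step 1: a positive relation.} As there is no ascending arc, Gordan's theorem shows that at every $x\in A$ the origin lies in the convex hull of the vectors $\nabla g_i(x)$. Take an inclusion-minimal index set $I$ with this property. Then
\begin{equation}\label{eq:circuit}
{\textstyle\sum_{i\in I}}\,c_i(x)\nabla g_i(x)=0\quad\mbox{with all }c_i(x)>0,
\end{equation}
and every proper subfamily of $(\nabla g_i(x))_{i\in I}$ is linearly independent. Indeed, a dependence within a proper subfamily could be used to cancel one of the coefficients in~\eqref{eq:circuit} while keeping the others nonnegative. By (a), the set of points at which a given $I$ is minimal has bounded complexity. After splitting, one $I$ serves for all $x\in A$. If $I=\{i\}$, then $g_i$ is constant on $A$ and we are done. Otherwise, choose distinct $j,k\in I$, where $j$ is the exceptional index if that index belongs to $I$.

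{\em Step 2: global coordinates.} After splitting again, there is a fixed list $x_L$ of coordinate functions whose gradients complete $(\nabla g_i)_{i\in I\setminus\{j\}}$ to a basis at every point of $A$. By~\eqref{eq:circuit}, both
\[
\Theta:=\big((g_i)_{i\in I\setminus\{j,k\}},\,x_L,\,g_k\big)\quad\mbox{and}\quad\Phi:=\big((g_i)_{i\in I\setminus\{j,k\}},\,x_L,\,g_j\big)
\]
are local diffeomorphisms from $A$ to $\bbR^d$. The map $\Theta$ has bounded complexity. Its fibers are discrete, and hence have bounded cardinality. Splitting according to the lexicographic rank of a point in its fiber, we may assume that $\Theta$ is injective. Decomposing its image, we may also assume that $\Theta(A)$ is an open cell.

Now fix the first $d-1$ components, which $\Theta$ and $\Phi$ share. The corresponding subset of $A$ is a curve parametrized by $g_k$ over an interval, and by~\eqref{eq:circuit}, $g_j$ is strictly decreasing along it. Therefore $\Phi$ is injective too, and is a diffeomorphism onto an open set.

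{\em Step 3: lowering the dimension.} Let $P_0,\ldots,P_N$ be an ascending sequence, and choose $\delta$ so that it lies in $A_\delta$. For $0\le r<N$, follow the line segment from $\Phi(P_r)$ to $\Phi(P_{r+1})$ for as long as it remains in the compact set $\Phi(A_\delta)$. Let $\gamma_r$ be the preimage of this initial piece, and let $R_r$ be its endpoint. Along $\gamma_r$ the functions $g_i$, $i\in I\setminus\{k\}$, increase, so $g_k$ decreases by~\eqref{eq:circuit}. Since $g_k(P_{r+1})>g_k(P_r)$, the path stops before it reaches $P_{r+1}$. Thus $R_r$ lies on the boundary $\partial A_\delta$, and
\begin{equation}\label{eq:between}
g_i(P_r)\le g_i<g_i(P_{r+1})\quad\mbox{on }\gamma_r,\qquad\forall\,i\in I\setminus\{k\}.
\end{equation}
Consider the $N$ intervals $g_k(\gamma_r)=[g_k(R_r),g_k(P_r)]$, whose right endpoints increase with $r$.

Suppose that some of these intervals are pairwise disjoint. Then their left endpoints increase as well, so by~\eqref{eq:between} the corresponding points $R_r$ form an ascending sequence for $(g_i)_{i\in I}$. They lie in $\partial A_\delta$, which has dimension less than $d$ and, by~\eqref{eq:circuit}, contains no ascending arc for these functions. By induction, their number is at most some bounded $N_1$.

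Suppose instead that some of the intervals contain a common value $c$. On each corresponding path pick a point with $g_k=c$. By~\eqref{eq:between}, these points form an ascending sequence for $(g_i)_{i\in I\setminus\{k\}}$ in $A\cap\{g_k=c\}$. This set has dimension less than $d$ because $\nabla g_k\ne0$. By~\eqref{eq:circuit}, it contains no ascending arc for these functions. By induction, the number of points is at most some bounded $N_2$.

Pairwise intersecting compact intervals have a common point, so Dilworth's theorem gives $N\le N_1N_2$.
\end{proof}

The second lemma concerns~\eqref{eq:SD} for the standard simplex. Let $H$ be a $C^1$ function of bounded complexity on an open set $D\subseteq\bbR^m$. Write
\[
\sigma(Y):={\textstyle\sum_i}Y_i,\qquad\mu(Y):={\min}_i\,\partial_iH(Y),\qquad\rho_i(Y):=\partial_iH(Y)-\mu(Y)\ge0.
\]
A {\em greedy path} is a Lipschitz curve $X$ in $D$, defined on an interval, such that $\sigma(X(t))=t$ and, almost everywhere, $\dot X\ge0$ and $\rho_i(X)\dot X_i=0$ for all $i$. Along a greedy path, $\varphi(t):=H(X(t))$ satisfies
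\begin{equation}\label{eq:phi}
\varphi'(t)=\mu(X(t)).
\end{equation}
This holds almost everywhere by the chain rule, and then everywhere since the right-hand side is continuous.

\begin{lemma}\label{lem:greedy}
For every greedy path $X$ and every index $i$, the set $\{X_i(t):\rho_i(X(t))>0\}$ has bounded cardinality.
\end{lemma}

\begin{remark}
In other words, each coordinate makes boundedly many pauses during which it ceases to be a best choice. The idea of the proof is that, at a point with $\rho\ne0$, a direction that increases {\em all} coordinates is strictly worse than the greedy direction. From many pauses, Lemma~\ref{lem:chain} will produce such a direction that is not worse. The difficulty is that $\varphi$ is not yet known to be definable.
\end{remark}

\begin{proof}[Proof of Lemma~\ref{lem:greedy}]
Let $t_1<\cdots<t_M$ be times at which $\rho_i(X(t))>0$ and at which $X_i$ takes distinct values. We must bound $M$. We will repeatedly pass to a subsequence whose length tends to infinity with $M$, uniformly in the data, and renumber it. It suffices to bound the length of the last subsequence.

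{\em Step 1: two reductions.} Passing to a subsequence, we may assume that each coordinate of $P_b:=X(t_b)$ is either constant or strictly increasing in $b$. A coordinate of the first kind is constant on all of $[t_1,t_M]$. We restrict the path to this interval, regard these coordinates as parameters of $H$, and shift time accordingly. Along the path, the minimum defining $\mu$ is attained by one of the remaining coordinates, almost everywhere and hence everywhere. So the path is still greedy, and we have arranged that
\begin{equation}\label{eq:marked}
P_1<P_2<\cdots<P_M\qquad\mbox{and}\qquad\rho(P_b)\ne0\quad\mbox{for all }b.
\end{equation}

Let $\pi(Y):=(\sigma(Y),H(Y))$ and $\Sigma:=\pi(\{Y\in D:\rho(Y)=0\})$. By Lemma~\ref{lem:simple}(i), applied to the hyperplanes $\{\sigma=t\}$, the set $\Sigma$ meets each vertical line in a finite set. By~\ref{T1}, the time axis splits into boundedly many points and open intervals, and over each interval $\Sigma$ consists of boundedly many disjoint graphs of $C^1$ functions. We call these functions {\em branches}.

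Discard the first and last marked times. The conditions~\eqref{eq:marked} survive small changes of the remaining times. If there are times arbitrarily close to $t_b$ at which $\pi(X(t))\notin\Sigma$, we move $t_b$ to one of them. If not, we move $t_b$ into one of the above open intervals, and then $\varphi$ coincides with a branch near $t_b$. After passing to a subsequence, there are two cases: either $\varphi$ coincides with the same branch $\phi$ near every $t_b$, or $z_b:=\pi(P_b)\notin\Sigma$ for every $b$.

{\em Step 2: the first case.} By~\eqref{eq:phi}, the points $P_b$ lie in
\[
A:=\{Y\in D:\ \sigma(Y)\in\dom\phi,\ \ H(Y)=\phi(\sigma(Y)),\ \ \mu(Y)=\phi'(\sigma(Y)),\ \ \rho(Y)\ne0\}.
\]
If a $C^1$ curve in $A$ has velocity $u$ at $Y$, then differentiation gives $\ip{\nabla H(Y)}{u}=\mu(Y)\sigma(u)$, that is, $\ip{\rho(Y)}{u}=0$. This excludes $u>0$. Hence Lemma~\ref{lem:chain}, applied to the coordinate functions, bounds $M$. From now on we consider the second case.

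{\em Step 3: replacing the marked points.} Choose $\delta$ such that $X([t_1,t_M])\subseteq D_\delta$. For $a<c$, let $B_{a,c}:=\{Y\in D_\delta:P_a\le Y\le P_c\}$. For $a<b<c$, let $Q_{a,b,c}$ be a maximizer of $\mu$ over the compact set $B_{a,c}\cap\pi^{-1}(z_b)$, which contains $P_b$. Color each set of six indices $a<a'<b<b'<c<c'$ by the set of coordinates in which $Q_{a,b,c}$ is strictly smaller than $Q_{a',b',c'}$. By Ramsey's theorem, we may pass to a subsequence of length $3R\ge12$ on which the color is constant.

This color contains every coordinate. Indeed, if it omitted coordinate $j$, then
\[
(P_5)_j\ge(Q_{1,3,5})_j\ge(Q_{2,4,6})_j\ge\cdots\ge(Q_{6,8,10})_j\ge(P_6)_j,
\]
contrary to~\eqref{eq:marked}. Put $Q_r:=Q_{r,R+r,2R+r}$ for $1\le r\le R$, and $B:=B_{R+1,2R}$. Then
\begin{equation}\label{eq:Q}
Q_1<\cdots<Q_R,\qquad\pi(Q_r)=z_{R+r},\qquad\mu(Q_r)\ge\max\{\mu(Y):Y\in B,\ \pi(Y)=z_{R+r}\},
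\end{equation}
where the last inequality holds because $B\subseteq B_{r,2R+r}$. Moreover $\rho(Q_r)\ne0$, since $z_{R+r}\notin\Sigma$. We can therefore fix $\epsilon\in(0,1/m)$ such that $\sigma(\rho(Q_r))\ge\epsilon$ for all $r$, and such that the functions
\[
g_j(Y):=Y_j-\epsilon\,\sigma(Y),\qquad j=1,\ldots,m,
\]
increase strictly along $Q_1,\ldots,Q_R$.

{\em Step 4: a comparison equation.} We claim that there is a $C^1$ function $\Lambda:\bbR^2\to\bbR$, with finite supremum norm and of bounded complexity, such that
\begin{equation}\label{eq:Lambda}
\Lambda(\pi(Y))>\mu(Y)\quad\forall\,Y\in B,\qquad\quad\Lambda(\pi(Q_r))\le\mu(Q_r)+\epsilon^2\quad\forall\,r.
\end{equation}
For $\kappa>0$, consider the Lipschitz function
\[
\Lambda_\kappa(z):=\max\Big\{{\min}_B\,\mu,\ \ {\max}_{Y\in B}\big[\mu(Y)-\kappa\|\pi(Y)-z\|\big]\Big\}.
\]
Its values lie between $\min_B\mu$ and $\max_B\mu$, and $\Lambda_\kappa\circ\pi\ge\mu$ on $B$. By compactness, as $\kappa\to\infty$, $\Lambda_\kappa(z_{R+r})$ tends to the maximum in~\eqref{eq:Q}. Fix $\kappa$ with $\Lambda_\kappa(z_{R+r})\le\mu(Q_r)+\epsilon^2/2$ for all $r$. By the theorem of Lasry and Lions~\cite{LL}, which applies to every uniformly continuous function with finite supremum norm, the function
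\[
z\mapsto{\sup}_{z'}\,{\inf}_{z''}\Big[\Lambda_\kappa(z'')+\frac{\|z'-z''\|^2}{2\eta}-\frac{\|z-z'\|^2}{\eta}\Big]
\]
is $C^1$ and converges uniformly to $\Lambda_\kappa$ as $\eta\downarrow0$. Take $\eta$ for which the error is less than $\epsilon^2/4$, and add $\epsilon^2/4$ to obtain $\Lambda$. This proves~\eqref{eq:Lambda}. The formula for $\Lambda$ is fixed, and its parameters are $P_{R+1},P_{2R},\delta,\kappa,\eta$ and $\epsilon$. In particular, its complexity does not depend on $R$.

Let $\Gamma(t,v)$ be the value at time $0$ of the solution of $\dot v=\Lambda(t,v)$ that passes through $(t,v)$. Then $\Gamma$ is $C^1$ on $\bbR^2$, with $\partial_v\Gamma>0$ and $\partial_t\Gamma=-\Lambda\,\partial_v\Gamma$. The function $g_0:=-\Gamma\circ\pi$ therefore satisfies
\begin{equation}\label{eq:g0}
\ip{\nabla g_0(Y)}{u}=\partial_v\Gamma(\pi(Y))\,\big[\Lambda(\pi(Y))\,\sigma(u)-\ip{\nabla H(Y)}{u}\big],\qquad\forall\,u\in\bbR^m.
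\end{equation}
On $[t_{R+1},t_{2R}]$ the path lies in $B$. So by~\eqref{eq:phi} and~\eqref{eq:Lambda}, $g_0(X(t))$ increases strictly there. Since $g_0(Q_r)=g_0(P_{R+r})$, the sequence $Q_1,\ldots,Q_R$ is ascending for $g_0,g_1,\ldots,g_m$.

{\em Step 5: conclusion.} This sequence lies in the following set of bounded complexity:
\[
A:=\{Y\in D:\ \sigma(\rho(Y))\ge\epsilon,\ \ \Lambda(\pi(Y))\le\mu(Y)+\epsilon^2\}.
\]
Suppose that an ascending arc in $A$ had velocity $u$ at $Y$. Then $u_j>\epsilon\sigma(u)$ for all $j$. Summing over $j$ and using $m\epsilon<1$ gives $\sigma(u)>0$. Consequently,
\[
\ip{\nabla H(Y)}{u}=\mu(Y)\sigma(u)+\ip{\rho(Y)}{u}\ge(\mu(Y)+\epsilon^2)\,\sigma(u)\ge\Lambda(\pi(Y))\,\sigma(u).
\]
By~\eqref{eq:g0}, $\ip{\nabla g_0(Y)}{u}\le0$, which is a contradiction. So $A$ contains no ascending arc. By~\eqref{eq:g0} again, Lemma~\ref{lem:chain} applies with $g_0$ as the exceptional function, and it bounds $R$.
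\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}

\begin{proof}[Proof of (i)]
We may assume that $t_0=0$. Let $v_1,\ldots,v_m$ be the vertices of $\calK$, and let $\lambda$ be a Borel map from $\calK$ to the standard simplex with $\sum_i\lambda_i(v)v_i=v$. Define
\[
X(t):=\int_0^t\lambda(\dot y(\tau))\,{\rm d}\tau\qquad\mbox{and}\qquad H(Y):=F\big(y(0)+{\textstyle\sum_i}Y_iv_i\big),
\]
the latter on the open set where the argument of $F$ lies in $\Omega$. Then $\partial_iH(X(t))=\ip{\nabla F(y(t))}{v_i}$, so $\rho_i(X(t))=0$ if and only if $v_i\in\calV(y(t))$. As $\calV(y(t))$ is a face of $\calK$, it contains $v_i$ whenever it contains $\dot y(t)$ and $\lambda_i(\dot y(t))>0$. Hence $X$ is a greedy path.

By Lemma~\ref{lem:greedy}, each set $\{t:\rho_i(X(t))>0\}$ is covered by boundedly many level sets of $X_i$. These level sets are intervals or points. Cut the time axis at all their endpoints, for all $i$. On each resulting open interval and for each $i$, either $X_i$ is constant or $v_i\in\calV(y(t))$ throughout. Since $\dot y=\sum_i\dot X_iv_i$, this interval is a phase.
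\end{proof}

\begin{proof}[Proof of (ii)]
Consider a phase with left endpoint $T$ and face $\calF$. For $t$ in this phase, $y(t)$ belongs to
\[
Z_t:=\{y\in\Omega:\ y\in y(T)+(t-T)\calF,\ \ \calF\subseteq\calV(y)\}.
\]
On $Z_t$, the gradient of $F$ is orthogonal to $\calF-\calF$. So $F(Z_t)$ is finite by Lemma~\ref{lem:simple}(i). The set $\{(t,F(y)):t\ge T,\ y\in Z_t\}$ thus has dimension at most one. It has bounded complexity, and Lemma~\ref{lem:simple}(ii) applies. By (i), there are boundedly many phases to consider.
\end{proof}

\begin{proof}[Proof of (iii)]
By (i), it suffices to consider one open phase $J$, with face $\calF$. The cone $\calP:=\{(\tau,\tau v):\tau\ge0,\ v\in\calF\}$ is described by boundedly many linear inequalities $\ell_i\ge0$. It contains no line, so the forms $\ell_i$ separate points. Define
\[
w(t):=(t,y(t)),\qquad Z:=\{(t,y)\in\bbR\times\Omega:\calF\subseteq\calV(y)\},\qquad Z^+(w):=Z\cap(w+\calP).
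\]
For $t\le t'$ in $J$, we have $w(t')\in Z^+(w(t))$.

{\em Step 1.} We show that for each $t\in J$ there is $\eta>0$ such that
\begin{equation}\label{eq:local}
w([t,t+\eta])\mbox{ is definable, and it coincides with }Z^+(w(t))\mbox{ near }w(t).
\end{equation}
Let $\xi$ be a continuous definable curve that starts at $w(t)$ and then runs in $Z^+(w(t))\setminus\{w(t)\}$. Such a curve exists by~\ref{T4}. By~\ref{T2}, on an initial piece of $\xi$ every $\ell_i$ is nondecreasing and the time coordinate is strictly increasing. Parametrized by time, this piece has difference quotients in $\{1\}\times\calF$. As it lies in $Z$, it is the graph of a solution of~\eqref{eq:SD}. Since $y$ is determined, the piece equals $w([t,t+\eta])$ for some $\eta>0$. If $w(t)$ were in the closure of $Z^+(w(t))\setminus w([t,t+\eta])$, then~\ref{T4} would give a curve $\xi$ violating this conclusion. This proves~\eqref{eq:local}.

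{\em Step 2.} We show that if $A$ has bounded complexity, then $\{t\in J:w(t)\in A\}$ has boundedly many connected components. Since cells are locally closed, $A$ is a Boolean combination of boundedly many closed sets of bounded complexity. So we may assume that $A$ is closed. Let
\[
E:=\{w\in Z\cap A:\ w\mbox{ is an isolated point of }Z^+(w)\cap A\}.
\]
Every component, except possibly one, has a largest element $t$. For this $t$ we have $w(t)\in E$. Otherwise, by~\eqref{eq:local}, the definable set $\{t'\in(t,t+\eta]:w(t')\in A\}$ would accumulate at $t$, and so would contain an interval with left endpoint $t$.

Take any finite number of these points $w(t)$, in increasing order of time. Pass to a subsequence along which each $\ell_i$ is constant or strictly increasing. Unless it is a single point, at least one form increases. Let $E'$ be the subset of $E$ on which the constant forms take their constant values. An arc $\gamma$ in $E'$ that is ascending for the other forms would satisfy $\gamma(r)\in Z^+(\gamma(0))\cap A$ and $\gamma(r)\ne\gamma(0)$ for small $r>0$. This contradicts $\gamma(0)\in E$. Hence Lemma~\ref{lem:chain} bounds the length of the subsequence, and with it the number of components.

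{\em Step 3.} Let $A_i$ be the set of $w\in Z$ such that $\ell_i$ is constant on $Z^+(w)$ near $w$. By Step 2, $J$ splits into boundedly many points and open intervals $J'$, on each of which the set $I:=\{i:w(t)\in A_i\}$ does not depend on $t$. Fix one $J'$. For $i\in I$, the continuous function $\ell_i\circ w$ has zero right derivative on $J'$, so it equals a constant $c_i$. For $i\notin I$, it is strictly increasing by~\eqref{eq:local}. Let
\[
Z':=\{w\in Z:\ \ell_i(w)=c_i\ \ \forall\,i\in I\}.
\]
For $t<t'$ in $J'$, all points of $Z'$ sufficiently near $w(t')$ belong to $Z^+(w(t))$. If $t'$ is close to $t$, then~\eqref{eq:local} shows that $Z'$ has local dimension at most one at $w(t')$. Such times $t'$ are dense in $J'$. By~\ref{T3}, $w(J')$ lies in a set of bounded complexity and dimension at most one, and Lemma~\ref{lem:simple}(ii) completes the proof.
\end{proof}

\subsection{The Wolfe Gap Along the FW Flow}

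\begin{theorem}\label{thm:FW}
Let $(f,\Psi)$ range over a definable family of problems satisfying~\ref{A1} and~\ref{A2}. There is an integer $N$, depending only on this family, such that every trajectory of~\eqref{eq:flow} has the following properties.
\begin{enumerate}[label=(\roman*)]
\item There are times $1=T_1<\cdots<T_r<T_{r+1}=\infty$, with $r\le N$, such that each $[T_j,T_{j+1})$ is a phase.
\item For all $t\ge1$,
\[
G(t)\le WT_r/t\qquad\mbox{and}\qquad{\min}_{1\le t'\le t}\,G(t')\le W\,t^{-1/N}.
\]
\item If no other trajectory has the same initial point, then $t\mapsto x(t)$ is definable, of bounded complexity.
\item Suppose that $\Psi=\iota_\calC$, and let $h(t):=f(x(t))-\lim_{t'\to\infty}f(x(t'))$. Then $h$ and $G$ are definable, and $G$ has at most $N$ monotone pieces. If $f$ is semialgebraic, then either $h$ and $G$ vanish for all large $t$, or there are $c>0$ and a rational $a\ge1$ such that
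\[
h(t)\sim c\,t^{-a}\qquad\mbox{and}\qquad G(t)\sim a\,c\,t^{-a}\qquad\mbox{as }t\to\infty.
\]
\end{enumerate}
\end{theorem}

\begin{proof}
By~\ref{A1}, $\calK:=\conv\{(v,\Psi(v),1):v\in\dom\Psi\}$ is a polytope. Let $F(u,z,t):=f(u/t)+z/t$ on the set where $t>0$ and $u/t\in\calU$. For $(v,\zeta,1)\in\calK$ we have $\zeta\ge\Psi(v)$ and
\[
\ip{\nabla F(u,z,t)}{(v,\zeta,1)}=t^{-1}\big(\ip{\nabla f(u/t)}{v}+\zeta\big)+\partial_tF(u,z,t).
\]
Hence $\calV(u,z,t)=\{(s,\Psi(s),1):s\in\calS(u/t)\}$ whenever $u/t\in\dom\Psi$. It follows that
\[
y(t):=\Big(tx(t),\ \int_1^t\Psi(s(\tau))\,{\rm d}\tau,\ t\Big)
\]
is a phase-preserving correspondence between the trajectories from $x(1)$ and the solutions of~\eqref{eq:SD} on $[1,\infty)$ from $(x(1),0,1)$. A solution of~\eqref{eq:flow} on a shorter interval extends to a trajectory, so $y$ is determined if the trajectory is unique. Thus (i) and (iii) follow from Theorem~\ref{thm:main}.

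The first bound in (ii) follows from Lemma~\ref{lem:gap}. For the second, the times $T_j$ cut $[1,t]$ into at most $N$ pieces, so some piece $[T_j,t']$ has $t'/T_j\ge t^{1/N}$. Lemma~\ref{lem:gap} and continuity give $G(t')\le Wt^{-1/N}$.

In (iv), $F(y(t))=f(x(t))$, and this function has derivative $-G(t)/t$. So $h$ is well defined, and both $h$ and $G=-th'$ have bounded complexity by Theorem~\ref{thm:main}(ii). We apply~\ref{T2} and enlarge $N$. If $f$ is semialgebraic, we may work in the semialgebraic structure. Then $h$ is eventually zero or has a convergent Puiseux expansion at infinity, which can be differentiated term by term. Finally, $a\ge1$ because $h(t)=\int_t^\infty G(\tau)\,{\rm d}\tau/\tau=O(1/t)$.
\end{proof}

\begin{remark}
For convex $f$, the function $h$ is the sub-optimality. Part (iv) then says that, for semialgebraic objectives over polytopes, the duality gap and the sub-optimality along the flow have a limiting ratio unless both vanish. The comparison in~\cite{Zhao} is for the discrete method and general $\Psi$, and it matches upper bounds on the best gap and on the sub-optimality.
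\end{remark}

\begin{remark}
The number of phases is bounded uniformly, but the time $T_r$ is not. For $f(x)=-x^2/2$ on $[-1,1]$, a trajectory can rest at $0$ until any time $T$ and then follow $x(t)=1-T/t$, so that $tG(t)\to T$. This phenomenon was pointed out in~\cite{Harris}.
\end{remark}

\begin{remark}
Tameness cannot be replaced by smoothness. On $[0,1]^2$, let $f(x)=-x_1+x_2\psi(x_1)$, where $\psi$ is $C^\infty$, $|\psi'|<1$, and $\psi$ changes sign infinitely often in $(0,1/2)$. From the origin we have $x_1(t)=1-1/t$. The coordinate $s_2(t)$ is $0$ where $\psi>0$ and $1$ where $\psi<0$. So $[1,2]$ is not a finite union of phases.
\end{remark}

\begin{remark}
Polyhedrality is needed even for the bound $G(t)=O(1/t)$. Let $\calC$ be the unit disc, let $f(x)=-\|x\|^2/2+x_2^4/4$, and start with $x_1,x_2>0$. Since $-\nabla f(x)=(x_1,x_2-x_2^3)$ has norm at most one, we have $\dot x_1\ge0$ and $t\dot x_2\ge-x_2^3$. Hence $x_2(t)^{-2}\le x_2(1)^{-2}+2\ln t$. The only stationary point with $x_1>0$ is $(1,0)$. If $G(t)$ were $O(1/t)$, we would get $x_2(t)^4/4\le f(x(t))+1/2=\int_t^\infty G(\tau)\,{\rm d}\tau/\tau=O(1/t)$, a contradiction.
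\end{remark}

\subsection{The Wolfe Gap in the FW Method with Small Steps}

We say that the sequence $\{G_k\}$ has {\em $R$ peaks of height $\delta$} if there are indices $k_0<k_1<\cdots<k_{2R}$ with $G_{k_{2j-1}}\ge\max\{G_{k_{2j-2}},G_{k_{2j}}\}+\delta$ for $j=1,\ldots,R$.

\begin{theorem}\label{thm:discrete}
Let $(f,\Psi)$ range over a definable family of problems satisfying~\ref{A2}, with $\Psi=\iota_\calC$ for a polytope $\calC$. There is an integer $R$, depending only on the family, with the following property. For each problem and each $\delta>0$ there is $\bar\theta>0$ such that no run of~\eqref{eq:FW} with $x_0\in\calC$ and all $\theta_k\in(0,\bar\theta]$ has $R$ peaks of height $\delta$.
\end{theorem}

\begin{remark}
The integer $R$ does not depend on $\delta$, and the length of the run is unrestricted. The proof gives no estimate of $\bar\theta$.
\end{remark}

\begin{proof}[Proof of Theorem~\ref{thm:discrete}]
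Let $\Sigma$ be the set of values of $f$ at stationary points. By Lemma~\ref{lem:simple}(i), applied on the relative interior of each face of $\calC$, this set is finite. Hence $|\Sigma|$ is bounded. With $N$ as in Theorem~\ref{thm:FW}, take $R>(|\Sigma|+1)N$ for all problems in the family.

Suppose that for some problem and some $\delta$ there are runs $\nu=1,2,\ldots$, each with $R$ peaks of height $\delta$, whose largest steps tend to zero. By modifying each run after $k_{2R}$, we may assume that its steps have infinite sum. Let $\hat x_\nu$ be the piecewise affine curve that passes through $x_k$ at time $\sum_{i<k}\theta_i$. We use two facts.

First, for any times $\tau_\nu\ge0$, a subsequence of $\hat x_\nu(\tau_\nu+\cdot)$ converges locally uniformly on $[0,\infty)$ to $\tau\mapsto x(e^\tau)$, for some trajectory $x$. This is the standard convergence of Euler polygons for an upper semicontinuous differential inclusion with compact convex values~\cite[Section~1.4]{AC}.

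Second, if $\tau_\nu\le\tau'_\nu$, $f(\hat x_\nu(\tau_\nu))\to v$ and $f(\hat x_\nu(\tau'_\nu))\to v'$, then $v'\le v$. Otherwise, pick $c\in(v,v')\setminus\Sigma$. The Wolfe gap is bounded away from zero on $\calC\cap\{f=c\}$. The one-sided derivatives of $f\circ\hat x_\nu$ equal $-\wg(\hat x_\nu)+o(1)$, uniformly in time. So for large $\nu$ the level $c$ cannot be crossed upward, a contradiction.

Let $\beta_{\nu,j}$ be the time of the $j$-th peak in run $\nu$. Pass to a subsequence along which $f(\hat x_\nu(\beta_{\nu,j}))\to v_j$ and each difference $\beta_{\nu,j+1}-\beta_{\nu,j}$ converges in $[0,\infty]$. By the second fact, $v_1\ge\cdots\ge v_R$.

Suppose that the $j$-th difference tends to infinity. A limiting trajectory from the $j$-th peak has initial gap at least $\delta$, and its gap tends to zero. So its value decreases from $v_j$ to a strictly smaller element of $\Sigma$. By the second fact, this element is at least $v_{j+1}$. The intervals $[v_{j+1},v_j)$ are disjoint, so at most $|\Sigma|$ of the differences tend to infinity.

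By the choice of $R$, some $N$ consecutive differences therefore have finite limits. Along a limiting trajectory from the first of the corresponding peaks, the gap alternately falls and rises by at least $\delta$, and it does each $N$ times. This contradicts Theorem~\ref{thm:FW}(iv).
\end{proof}

\section{Two Important Scenarios}\label{sec:scenarios}

We close with two settings in which the hypotheses hold. The first requires a definition.

\begin{definition}[Weighted Potential Game~\cite{MShapley}]
A finite game with payoffs $u_1,\ldots,u_p$ is a {\em weighted potential game} if there are weights $\omega_i>0$ and a function $U$ on pure profiles such that every unilateral deviation of player $i$ changes $u_i$ by $\omega_i$ times the change in $U$.
\end{definition}

Let $\calC$ be the product of the players' simplices, let $\Psi=\iota_\calC$, and let $f$ be the multilinear extension of $-U$. Then $\calS(x)$ is the set of best-response profiles to $x$, and~\eqref{eq:flow} is {\em continuous-time fictitious play}, with beliefs $x(t)$ and actions $s(t)$. Moreover, $\wg(x)=\sum_i\mathsf{reg}_i(x)/\omega_i$, where $\mathsf{reg}_i(x)$ is the most that player $i$ can gain by deviating from $x$.

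\begin{corollary}\label{cor:games}
Fix the number of players and their numbers of strategies. There is an integer $N$ such that every continuous-time fictitious play of every weighted potential game of this size has the following properties.
\begin{enumerate}[label=(\roman*)]
\item It consists of at most $N$ phases.
\item The weighted regret $\sum_i\mathsf{reg}_i(x(t))/\omega_i$ is a semialgebraic function of $t$ with at most $N$ monotone pieces. It is $O(1/t)$, with a constant depending on the play.
\item If the best-response profile is unique for almost every $t$, then, up to a null set, the action profile changes fewer than $N$ times. The last profile is a pure Nash equilibrium, and the beliefs converge to it at the rate $O(1/t)$.
\item If the play is the only one with its initial belief, then the beliefs are a semialgebraic function of time, of bounded complexity.
\end{enumerate}
\end{corollary}

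\begin{proof}
The potentials form a semialgebraic family, so (i), (ii) and (iv) follow from Theorem~\ref{thm:FW}. In (iii), every phase contains a time at which $\calS(x(t))$ is a single vertex. By~\eqref{eq:phase}, $s$ equals this vertex almost everywhere on the phase. If $\bar s$ is the vertex of the last phase $[T,\infty)$, then $x(t)=\bar s+(T/t)(x(T)-\bar s)$ and $\bar s\in\calS(x(t))$ for $t\ge T$. Letting $t\to\infty$ gives $\bar s\in\calS(\bar s)$.
\end{proof}

\begin{remark}
The estimate in (ii) is the rate conjectured by Harris~\cite{Harris}, when convergence is measured by regret. It uses only the existence of a last phase. We make no claim about the distance to the equilibrium set outside of case (iii). The hypothesis of (iv) holds for almost every initial belief in almost every exact potential game~\cite{SK,SMK}. The potential is essential for (i), since in matching pennies the play cycles through the four pure profiles forever.
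\end{remark}

The second scenario is unconstrained descent in a polyhedral norm. When $\calK$ is the cube $[-1,1]^l$, the inclusion~\eqref{eq:SD} is the {\em sign gradient flow}. When $\calK$ is the unit $\ell_1$-ball, it is the {\em greedy coordinate flow}, known in statistics as infinitesimal forward stagewise fitting~\cite{HTTW}. Definable $C^1$ objectives include the squared, logistic and exponential losses of linear models, and of neural networks with sigmoid or softplus activations.

\begin{corollary}
Let $F$ range over a definable family of $C^1$ functions on $\bbR^l$. There is an integer $N$, depending only on the family, such that the following hold.
\begin{enumerate}[label=(\roman*)]
\item Along any solution of the sign gradient flow, each partial derivative $\partial_iF$ changes between positive and negative values fewer than $N$ times.
\item The time interval of any solution of the greedy coordinate flow splits into at most $N$ intervals. On each of them, every coordinate $i$ either stays constant or attains $\max_j|\partial_jF|$ throughout.
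\end{enumerate}
\end{corollary}

\begin{proof}
Apply Theorem~\ref{thm:main}(i). For the cube, $\partial_iF$ cannot take both signs on one phase, since the face of that phase would then be empty. For the $\ell_1$-ball, coordinate $i$ stays constant on a phase unless the face contains one of the vertices $\pm e_i$, and in that case $|\partial_iF|$ is maximal on the whole phase.
\end{proof}

For a fixed architecture and sample size, the above losses form a definable family as the data vary. The bound $N$ is therefore independent of both the data and the initialization.

\end{document}
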